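\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{The complexity of locally Lipschitz variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of solving a monotone variational inequality whose
operator has a strongly varying Lipschitz constant. Let $R$ bound the distance
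from the starting point to a solution, and let $L(r)$ be the Lipschitz constant
on the ball of radius $r$ around that solution. For every function $L$, the
dimension-free number of operator values that a deterministic method needs to
reach the dual gap $\eps$ is, up to absolute constants,
$\inf_{r\le R}\{R^2/r^2+L(r)R^3/(r\eps)\}$. A constraint or a proximal term adds
at most a logarithmic term. Thus the rate $O(1/N)$ requires Lipschitz continuity
only near one solution. Elsewhere the operator may be discontinuous and
arbitrarily large. The bound is attained by extrapolated gradient methods that
do not know $L$. We also prove that neither Nesterov's acceleration nor anchored
acceleration survives under such local assumptions.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} 47J20, 65K15,
90C25, 90C33, 90C60

\noindent{\bfseries Keywords:} variational inequality, monotone operator, local
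Lipschitz continuity, nonmonotone stepsizes, oracle complexity, lower bounds.}

\section{Introduction}
We study the variational inequality
\begin{equation}\label{vi}
\text{find } x^*\in\E\colon\quad \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\E
\end{equation}
with a monotone operator $F$ and a convex function $g$. In~\cite{M16} Malitsky
solved it by extrapolated gradient methods that ask only for local Lipschitz
continuity of $F$. He expected such methods to gain most when the local
Lipschitz constant varies drastically, and his experiments agree. His rate does
not show this gain, because the stepsizes are estimated through a Lipschitz
constant on a set that contains all iterates. In his first test problem that
constant can exceed $10^{24}$, although it is below $3000$ on the unit ball
around the solution. Which of the two numbers governs the cost of the problem?

We answer this question up to absolute constants. Let $\n{x_0-x^*}\le R$ and let
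$L(r)\in[0,\infty]$ be the Lipschitz constant of $F$ on the ball $B(x^*,r)$. Put
\begin{equation}\label{N}
\NN(\eps)=\inf_{0<r\le R}\Bigl\{\frac{R^2}{r^2}+\frac Rr\cdot\frac{L(r)R^2}{\eps}\Bigr\}.
\end{equation}
For $g=0$ and for \emph{every} nondecreasing function $L$, the number of values
of $F$ that is necessary and sufficient to reach the dual gap $\eps$ is of order
$\NN(\eps)$. For general $g$ the upper bound gains an additive logarithm
(Theorem~\ref{th:main}).

The choice $r=R$ gives the classical bound $LR^2/\eps$. A smaller $r$ gives a
bound in which nothing outside $B(x^*,r)$ appears. The price is a factor $R/r$
and $R^2/r^2$ further iterations. This is a global statement: the starting point
may be far from $B(x^*,r)$, and the iterates need never enter this ball.

For $g=0$ the optimal method is the reflected gradient iteration
of~\cite{M15} with steps of constant length $h\sim R/\sqrt N$:
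\[
y_n=2x_n-x_{n-1},\qquad x_{n+1}=x_n-h\,\frac{F(y_n)}{\n{F(y_n)}}.
\]
The usual analysis discards the nonnegative term
$\lr{F(y_n)-F(x^*),y_n-x^*}$. We show that $F$ differs from a Lipschitz map,
built from its values near $x^*$, by an error that this very term controls.
So every failure of Lipschitz continuity along the trajectory is paid for by
progress towards $x^*$.

Section~\ref{sec:main} presents two algorithms, their rate and the matching
lower bound. Section~\ref{sec:min} treats composite minimization, where the
factor $R/r$ disappears. Section~\ref{sec:comp} compares the bounds with known
ones.

\subsection{Preliminaries}
Throughout, $\E$ is a finite-dimensional Euclidean space, $B(x,r)$ is a closed
ball, $s_+=\max\{s,0\}$ and $\log^+=(\log)_+$. The letter $C$ denotes absolute
constants. The point $\prox_g(x)$ is the minimizer of
$g+\frac12\n{\cdot-x}^2$. As in~\cite{M16}, set
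\[
\Psi(x,y)=\lr{F(x),y-x}+g(y)-g(x).
\]
Then \eqref{vi} says that $\Psi(x^*,\cdot)\ge0$, and on $\dom g$ we have
\begin{equation}\label{mono}
-\Psi(y,x)=\Psi(x,y)+\lr{F(y)-F(x),y-x}\ge\Psi(x,y).
\end{equation}
Since $\dom g$ may be unbounded, we use the restricted dual gap~\cite{Nes07}
\[
e(y)=\sup\{\Psi(x,y)\colon x\in\dom g\cap B(x_0,2R)\}.
\]

\subsection{Optimization perspective}
For unconstrained convex minimization it has long been known that only the
behaviour near the minimizer matters. After $N$ normalized subgradient steps,
the best function value is at most the maximum of the function on a ball of
radius $O(R/\sqrt N)$ around $x^*$; see Nesterov~\cite[Section~3.2]{Nes04} and
Grimmer~\cite{Gri}. Goujaud, Taylor and Dieuleveut~\cite{GTD} showed that the
resulting rate $1/N$ is optimal for nonsmooth convex functions with a quadratic
upper bound at the minimizers. We show that it remains optimal when the gradient
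is Lipschitz on a whole ball of radius $0.99R$.

The upper bounds just quoted use the fact that a large gradient at $x$ forces
$\lr{\nabla f(x),x-x^*}$ to be large. This fails for monotone operators. For a
skew linear map the product $\lr{F(x),x-x^*}$ vanishes identically.

\subsection{Variational inequality perspective}
For a globally $L$-Lipschitz operator the complexity is $LR^2/\eps$
\cite{Nem,OX}, and anchored methods reduce $\n{F}$ at the rate
$LR/N$~\cite{YR}. Methods for locally Lipschitz operators include
\cite{M16,M20,SK,OTL}. To our knowledge, all their a priori bounds involve a
Lipschitz constant on a set containing the iterates. Universal
methods~\cite{BL,EN} adapt to the smoothness of $F$, but again to its smoothness
on the whole region.

The closest results concern operators with
$\n{F'(x)}\le L_0+L_1\n{F(x)}$ at every point. Their complexity was recently
determined by Rudomanov, Fomin, Gasnikov and Stonyakin~\cite{RFGS}. Lemma~3.1
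there tests monotonicity at a point near $x^*$, shifted in the direction $F(x)$,
in order to justify normalized steps while $\n{F(x)}$ is very large. That
argument is essentially the case $M=0$ of Lemma~\ref{lem:key}(b) below. The
rest of their method uses the assumption far from the solution.

\section{Main part}\label{sec:main}
We make the following assumptions.
\begin{itemize}
\item[\bf A1] $F\colon\E\to\E$ is monotone. No continuity is assumed.
\item[\bf A2] $g\colon\E\to(-\infty,\infty]$ is proper, convex and lower
semicontinuous.
\item[\bf A3] We are given $x_0\in\dom g$ and $R>0$ such that \eqref{vi} has a
solution $x^*\in B(x_0,R)$.
\end{itemize}
Fix the number of iterations $N\ge6400$ and put
\[
h=\frac{8R}{\sqrt N},\qquad t=10h\le R,\qquad \B=B(x^*,15R),\qquad
D(x)=\lr{F(x)-F(x^*),x-x^*}\ge0.
\]
No attempt is made to optimize constants. The first lemma is classical.

\begin{lemma}\label{lem:prox}
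Let $\phi$ satisfy A2, let $x\in\dom\phi$ and $x(\gamma)=\prox_{\gamma\phi}(x)$.
Then
\[
2\gamma\bigl(\phi(x(\gamma))-\phi(u)\bigr)\le
\n{x-u}^2-\n{x(\gamma)-u}^2-\n{x(\gamma)-x}^2\quad\forall u\in\E.
\]
Moreover, $x(\gamma)\to x$ as $\gamma\downarrow0$, and
$\n{x-x(2\gamma)}\le2\n{x-x(\gamma)}$.
\end{lemma}
For the first two claims see~\cite{BC}. The last one holds because
$x(\gamma)=\prox_{2\gamma\phi}(2x-x(\gamma))$ and proximal maps are
nonexpansive.

\subsection{From a local assumption to a global inequality}
Call $\ell>0$ \emph{admissible} if there is an $\ell$-Lipschitz map
$T\colon\B\to\E$ with $T(x^*)=F(x^*)$ and
\begin{equation}\label{adm}
\n{F(x)-T(x)}\le\ell t+\frac{D(x)}t\quad\forall x\in\B.
\end{equation}
Every number larger than an admissible one is admissible. The algorithms use
neither $\ell$ nor~$T$.

\begin{lemma}\label{lem:key}
A number $\ell>0$ is admissible in each of the following cases.
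\begin{itemize}
\item[(a)] $\ell\ge30RL(r)/r$ for some $r\in[2t,R]$.
\item[(b)] $\ell\ge\n M+16\beta R$, where $M$ is a linear map such that
$\n{F(x^*+k)-F(x^*)-Mk}\le\beta t^2$ whenever $\n k=t$.
\end{itemize}
\end{lemma}
\begin{proof}
Translating the argument and the values of $F$, assume that $x^*=0$ and
$F(0)=0$. Let $x\in\B$ and $\n k=t$. It suffices to prove
$\lr{F(x)-T(x),k}\le D(x)+\ell t^2$.

(a) Let $\theta=r/(30R)$ and $T(x)=F(\theta x)/\theta$. This map is
$L(r)$-Lipschitz on $\B$. The point $u=\theta x+k$ lies in $B(0,r)$. Using
monotonicity twice and $x-u=(1-\theta)x-k$, we get
\[
0\le\theta\lr{F(x)-F(u),x-u}+(1-\theta)\lr{F(u),u}
=\theta(1-\theta)D(x)-\lr{\theta F(x)-F(u),k}.
\]
Hence $\lr{F(x)-F(u)/\theta,k}\le D(x)$. It remains to note that
$\n{F(u)/\theta-T(x)}\le L(r)t/\theta\le\ell t$.

(b) Let $T(x)=-M^\top x$. Then
\[
0\le\lr{F(x)-F(k),x-k}=D(x)-\lr{F(x)-T(x),k}+\lr{Mk,k}-\lr{F(k)-Mk,x-k}.
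\]
The last two terms add up to at most $(\n M+16\beta R)t^2$.
\end{proof}
The identity used in (a) is the two-point transportation formula for
enlargements of monotone operators~\cite{BSS}. The next lemma contains the part
of the analysis that is common to both algorithms. All sums over $n$ run from
$0$ to $N-1$.

\begin{lemma}\label{lem:common}
Suppose that $x_n,y_n\in\dom g$, $\la_n>0$ and $E_n\le3h^2$ satisfy
$\n{y_n-x_n}\le h$ and
\begin{equation}\label{basic}
\n{x_{n+1}-x}^2\le\n{x_n-x}^2+2\la_n\Psi(y_n,x)+E_n\quad\forall x\in\dom g.
\end{equation}
Put $\La=\sum\la_n$ and $\bar y=\La^{-1}\sum\la_ny_n$. Then all $y_n$ lie in
$\B$ and $e(\bar y)\le98R^2/\La$. If $\ell$ is admissible with the map $T$, then
the numbers $\rho_n=\la_n\n{F(y_n)-T(y_n)}$ and $S=\sum\rho_n$ satisfy
\begin{equation}\label{star}
20hS\le R^2+200h^2\ell\La+\sum E_n.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{mono}, $-\Psi(y_n,x^*)\ge D(y_n)\ge0$. Since $3Nh^2=192R^2$,
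inequality \eqref{basic} with $x=x^*$ gives $\n{x_n-x^*}\le14R$, so $y_n\in\B$.
It also gives $2\sum\la_nD(y_n)\le R^2+\sum E_n$. By \eqref{adm} we have
$2tS\le2t^2\ell\La+2\sum\la_nD(y_n)$, and \eqref{star} follows. Finally, for
$x\in\dom g\cap B(x_0,2R)$, convexity of $\Psi(x,\cdot)$, \eqref{mono} and
\eqref{basic} yield
\begin{equation}\label{cert}
\La\Psi(x,\bar y)\le-\sum\la_n\Psi(y_n,x)\le\tfrac12(4R^2+192R^2)=98R^2.\qedhere
\end{equation}
\end{proof}
Thus everything reduces to a lower bound on $\La$. A single stepsize cannot be
bounded from below, since $F(y_n)$ may be arbitrarily large.

\subsection{Algorithm 1}
We begin with the case $g=0$.

\begin{algo}\ \\
\textbf{Initialization:} Set $x_{-1}=x_0$.\\
\textbf{Main iteration:} For $n=0,\dots,N-1$ compute
\[
y_n=2x_n-x_{n-1},\qquad\la_n=h/\n{F(y_n)},\qquad x_{n+1}=x_n-\la_nF(y_n).
\]
\textbf{Output:} Return $\bar y$.
\end{algo}
If $F(y_n)=0$, we return the solution $y_n$. Below we assume that this does not
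happen.

\begin{lemma}\label{lem:alg1}
Algorithm~1 satisfies the hypotheses of Lemma~\ref{lem:common}, and
$\La\ge N/(250\ell)$ for every admissible $\ell$.
\end{lemma}
\begin{proof}
Let $d_n=F(y_n)/\n{F(y_n)}$ and $d_{-1}=0$. Then $y_n=x_n-hd_{n-1}$ and
$x_{n+1}=x_n-hd_n$. Expanding the square shows that \eqref{basic} is an equality
with $E_n=h^2(1-2\lr{d_n,d_{n-1}})\le3h^2$. We have $E_0=h^2$, and for $n\ge1$
\[
E_n=h^2\n{d_n-d_{n-1}}^2-h^2\le2h^2\n{d_n-d_{n-1}}-h^2.
\]
Nonzero vectors satisfy
$\bigl\|a/\n a-b/\n b\bigr\|\le2\n{a-b}/\max\{\n a,\n b\}$. Since
$\n{y_n-y_{n-1}}\le3h$, we obtain
\begin{equation}\label{angle}
h\n{d_n-d_{n-1}}\le2\min\{\la_n,\la_{n-1}\}\n{F(y_n)-F(y_{n-1})}
\le2(\rho_n+\rho_{n-1}+3h\ell\la_n).
\end{equation}
Hence $\sum E_n\le8hS+12h^2\ell\La-(N-2)h^2$. Substitute this into \eqref{star}
and use $R^2=Nh^2/64$ and $S\ge0$. The result is $212\ell\La\ge N-2-N/64$.
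\end{proof}

\subsection{Algorithm 2}
For general $g$ the norm of $F$ no longer indicates a suitable stepsize. We use
Popov's scheme~\cite{Pop}, in which an earlier value $p_n$ of $F$ predicts the
next one. A value that differs too much from its prediction is used with a
reduced stepsize and is not kept as a prediction.

\begin{algo}\ \\
\textbf{Initialization:} Choose $\sigma_0>0$ and set $p_0=0$.\\
\textbf{Main iteration:} For $n=0,\dots,N-1$:
\begin{enumerate}
\item \textbf{Linesearch.} Let $\gamma_n$ be the first of
$\sigma_n,\sigma_n/2,\sigma_n/4,\dots$ for which
$y_n=\prox_{\gamma_ng}(x_n-\gamma_np_n)$ satisfies $\n{y_n-x_n}\le h$.
\item With the convention $h/0=\infty$, compute
\[
\la_n=\min\{\gamma_n,\ h/\n{F(y_n)-p_n}\},\qquad
x_{n+1}=\prox_{\la_ng}(x_n-\la_nF(y_n)).
\]
\item If $\la_n=\sigma_n$, call the iteration \emph{successful} and set
$p_{n+1}=F(y_n)$, $\sigma_{n+1}=2\sigma_n$. Otherwise set $p_{n+1}=p_n$,
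$\sigma_{n+1}=\sigma_n/2$.
\end{enumerate}
\textbf{Output:} Return $\bar y$.
\end{algo}
Each iteration uses exactly one value of $F$, and the linesearch uses none.
Define
\[
v_n=F(y_n)-p_n+\frac{x_n-y_n}{\gamma_n}\in F(y_n)+\partial g(y_n),\qquad
\omega_n=\la_n\n{F(y_n)-p_n}\le h.
\]

\begin{lemma}\label{lem:alg2a}
The linesearch terminates, the hypotheses of Lemma~\ref{lem:common} hold, and
$\n{y_{n+1}-y_n}\le3h$. Moreover, $E_n\le3h\omega_n$ for every $n$, and
$E_n\le4h\omega_n-h^2/4$ for every unsuccessful $n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:prox} to $g+\lr{p_n,\cdot}$ at $x_n\in\dom g$. It shows
that the linesearch terminates, and that $\n{y_n-x_n}>h/2$ if
$\gamma_n<\sigma_n$.

Now let $\phi=\Psi(y_n,\cdot)$. Then $x_{n+1}=\prox_{\la_n\phi}(x_n)$,
$\phi(y_n)=0$ and $v_n\in\partial\phi(y_n)$. Therefore
\begin{align*}
-2\la_n\phi(x_{n+1})-\n{x_{n+1}-x_n}^2
&\le-2\la_n\lr{v_n,x_{n+1}-y_n}-\n{x_{n+1}-x_n}^2\\
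&\le\n{x_n-y_n-\la_nv_n}^2-\n{x_n-y_n}^2=:E_n.
\end{align*}
Together with Lemma~\ref{lem:prox} this gives \eqref{basic}. We have
\[
x_n-y_n-\la_nv_n=(1-\la_n/\gamma_n)(x_n-y_n)-\la_n(F(y_n)-p_n),
\]
and the norm of this vector is at most $\n{x_n-y_n}+\omega_n\le2h$. Hence
$E_n\le3h\omega_n\le3h^2$. Since $y_n=\prox_{\la_n\phi}(y_n+\la_nv_n)$,
nonexpansiveness gives $\n{x_{n+1}-y_n}\le2h$, and so $\n{y_{n+1}-y_n}\le3h$.

Let $n$ be unsuccessful. If $\la_n<\gamma_n$, then $\omega_n=h$ and
$E_n\le4h\omega_n-h^2$. Otherwise $\la_n=\gamma_n<\sigma_n$, and
$E_n=\omega_n^2-\n{x_n-y_n}^2\le h\omega_n-h^2/4$.
\end{proof}

\begin{lemma}\label{lem:alg2b}
Let $\ell$ be admissible and suppose that
\begin{equation}\label{Gamma}
N\ge512\log_2\Gamma,\qquad
\Gamma=\max\Bigl\{\sigma_0\ell,\ \frac1{\sigma_0\ell},\
\frac{\sigma_0\n{F(x^*)}}R\Bigr\}.
\end{equation}
Then Algorithm~2 satisfies $\La\ge N/(10^4\ell)$.
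\end{lemma}
\begin{proof}
Let $N'$ be the number of unsuccessful iterations. Suppose first that $N'<N/4$.
For the last successful index $k$ we have
$2\la_k\ge\sigma_N\ge2^{N/2}\sigma_0$. By \eqref{Gamma},
$\La\ge2^{N/4-1}/\ell\ge N/\ell$.

Let now $N'\ge N/4$. We estimate $\omega_n\le\rho_n+\la_n\n{T(y_n)-p_n}$. If
$k=n-j$ is the last successful index before $n$, then $p_n=F(y_k)$,
$\la_n\le\sigma_n=2^{2-j}\la_k$ and $\n{y_n-y_k}\le3hj$. Thus
\[
\omega_n\le\rho_n+2^{2-j}(\rho_k+3hj\ell\la_k).
\]
If no successful index precedes $n$, then $p_n=0$, $\la_n\le2^{-n}\sigma_0$ and
\[
\sigma_0\n{T(y_n)}\le\sigma_0(\n{F(x^*)}+15\ell R)\le16\Gamma R=2\sqrt N\,\Gamma h.
\]
In this case $\omega_n\le\rho_n+h\min\{1,2^{1-n}\sqrt N\,\Gamma\}$. These minima
add up to at most $3+\log_2(\sqrt N\,\Gamma)$, which is at most $N/256$ by
\eqref{Gamma} and $N\ge6400$. Since $\sum_{j\ge1}2^{2-j}=4$ and
$\sum_{j\ge1}j2^{2-j}=8$, we conclude that
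$\sum\omega_n\le5S+24h\ell\La+Nh/256$. By Lemma~\ref{lem:alg2a},
\[
\sum E_n\le20hS+96h^2\ell\La+\frac{Nh^2}{64}-\frac{Nh^2}{16}.
\]
In \eqref{star} the terms with $S$ cancel, and we are left with
$296\ell\La\ge N/32$.
\end{proof}

\subsection{Rate of convergence}
For Algorithm~1 put $v_n=F(y_n)$.

\begin{theorem}\label{th:rate}
Let A1--A3 hold and let $\ell$ be admissible. Run Algorithm~1 if $g=0$, or
Algorithm~2 under condition \eqref{Gamma}. Then
\[
e(\bar y)\le10^6\,\frac{\ell R^2}N,\qquad
\min_{n<N}\n{v_n}\le10^6\,\frac{\ell R}{\sqrt N}.
\]
In particular, one may take any positive $\ell\ge30RL(r)/r$ with
$160R/\sqrt N\le r\le R$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:alg1} and~\ref{lem:alg2b}, $\La\ge N/(10^4\ell)$. The first
bound now follows from Lemma~\ref{lem:common}. In both algorithms
$\la_n\n{v_n}\le2h$, so $\min_n\n{v_n}\le2hN/\La$. The last claim is
Lemma~\ref{lem:key}(a).
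\end{proof}

By Lemma~\ref{lem:key}(b), even a Taylor expansion at the single point $x^*$ is
enough. If $\n{F(x^*+k)-F(x^*)-Mk}\le\beta\n k^2$ for $\n k\le r\le R$, then
Algorithm~1 satisfies
\begin{equation}\label{taylor}
e(\bar y)\le C\,\frac{\n MR^2+\beta R^3}N\qquad\text{for all }N\ge6400R^2/r^2.
\end{equation}

\begin{remark}
The bound $e(\bar y)\le98R^2/\La$ is computable. One may therefore double $N$
and rerun the method until $\La\ge98R^2/\eps$. No knowledge of $L$ or $r$ is
needed.
\end{remark}

\begin{remark}\label{rem:barrier}
Algorithm~1 also handles barriers. Let $F$ be defined only on a convex set $X$
that contains the ball around $x^*$ used in Lemma~\ref{lem:key}. If
$y_n\notin X$, take a unit vector $d_n$ with $\lr{d_n,x-y_n}\le0$ on $X$, and set
$x_{n+1}=x_n-hd_n$, $\la_n=0$, $\rho_n=h$. In \eqref{basic} the term
$2\la_n\Psi(y_n,x)$ becomes $2h\lr{d_n,x-y_n}$. It is nonpositive on $X$ and at
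most $-2t\rho_n$ at $x^*$, so Lemma~\ref{lem:common} still holds. The outer
inequality in \eqref{angle} is trivial if $\rho_n=h$ or $\rho_{n-1}=h$. Hence
Theorem~\ref{th:rate} holds with the gap taken over $X$ and the minimum over
$y_n\in X$.
\end{remark}

\subsection{Lower bound}
A \emph{deterministic method} chooses each query point, and finally its output
$\hat x$, as an arbitrary function of the answers received so far. We use the
resisting oracle of Nemirovsky and Yudin~\cite{NY}. The new task is to join a
hard operator, given on a hyperplane that the method never leaves, to an
operator whose Lipschitz constant decays linearly towards a solution.

Let $m=N+1$, $a=1/\sqrt m$ and $b=a/30$; here $N\ge0$ is arbitrary. For
$z\in\R^m$ set
\[
q(z)=\max\{0,z_1-b,\dots,z_m-b\}.
\]

\begin{lemma}\label{lem:glue}
Let $Z\subset\R^m$, $0<\tau\le\frac12$, and let $v\colon Z\to\R^m_+$ satisfy, for
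all $z,z'\in Z$,
\begin{gather}
\textstyle\sum_iv_i(z)=q(z),\qquad
\lr{v(z),z-b\one}\ge\frac12q(z)^2+\frac12\n{v(z)}^2,\label{g1}\\
\lr{v(z)-v(z'),z-z'}\ge\tau\n{v(z)-v(z')}^2.\label{g2}
\end{gather}
Then there is a monotone $\frac1{4\tau}$-Lipschitz operator $F_0$ on
$\R\times\R^m$ that vanishes on $B(0,b)$, is $6r$-Lipschitz on $B(0,r)$ for every
$r\le\frac1{30}$, and satisfies $F_0(1,z)=(0,v(z)/4)$ for $z\in Z$.
\end{lemma}
\begin{proof}
\emph{The operator near the origin.} Let
$c(z)=\min_u(q(u)^2+\n{z-u}^2)^{1/2}$. This function is convex and
$1$-Lipschitz, and $c\le q\le\sqrt2\,c$ because $q$ is $1$-Lipschitz. The function
$\psi=c^2/2$ is the Moreau envelope of $q^2/2$, so $\nabla\psi$ is $1$-Lipschitz
and vanishes on $B(0,b)$.

For $s\in\R$ and $c\ge0$ let $P(s,c)=c^3/3+sc^2/2$ if $c+s\ge0$, and
$P(s,c)=s^3/6$ otherwise. Its partial derivatives are
$P_s=\frac12\max\{c,-s\}^2$ and $P_c=c(c+s)_+$. So $P$ is concave in $s$, and
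convex and nondecreasing in $c$. Hence $P(s+b,c(z))$ is concave in $s$ and convex
in $z$, and its saddle operator
\[
G(s,z)=\Bigl(-\tfrac12\max\{c(z),-s-b\}^2,\ A(s,z)\nabla\psi(z)\Bigr),\qquad
A(s,z)=(c(z)+s+b)_+,
\]
is monotone. It vanishes on $B(0,b)$. Consider $B(0,r)$ with $r\ge b$. There the
first component is $r$-Lipschitz, $A$ is $2$-Lipschitz, $A\le3r$ and
$\n{\nabla\psi}\le r$. Thus $G$ is $6r$-Lipschitz on $B(0,r)$.

\emph{Joining.} Take the graph of $G$ over $B(0,\frac1{30})$ and add the pairs
$\bigl((1,\tilde z),(0,v(z)/4)\bigr)$, where $z\in Z$ and
$\tilde z=z-\tau v(z)$. We claim that this set is monotone. For two added pairs
this is \eqref{g2}. Let $(s,u)\in B(0,\frac1{30})$ and $z\in Z$, and write
$c=c(u)$, $q=q(z)$, $v=v(z)$. By \eqref{g1}, $v\ge0$ and convexity of $\psi$,
\[
\lr{v,\tilde z-u}\ge\tfrac12q^2-q\cdot q(u)\ge\tfrac12q^2-\sqrt2\,qc,\qquad
\lr{\nabla\psi(u),\tilde z-u}\le\psi(\tilde z)\le\tfrac12q^2.
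\]
Since $0\le A(s,u)\le\frac1{10}$ and $1-s\ge\frac{29}{30}$, we get
\[
\bigl\langle(0,v/4)-G(s,u),\,(1,\tilde z)-(s,u)\bigr\rangle
\ge\tfrac{29}{60}c^2-\tfrac{\sqrt2}4qc+\tfrac3{40}q^2\ge0.
\]
The last inequality holds because the discriminant is
$\frac18-\frac{29}{200}<0$.

\emph{Regularization.} Extend this set to a maximal monotone operator $\bar G$.
Let $J=(I+4\tau\bar G)^{-1}$ and $F_0=(I-J)/(4\tau)$. The Yosida approximation
$F_0$ is everywhere defined, monotone and $\frac1{4\tau}$-Lipschitz, and
$F_0(w)\in\bar G(Jw)$ \cite{BC}. By construction $J(1,z)=(1,\tilde z)$ for
$z\in Z$, and $J=I$ on $B(0,b)$. This gives the prescribed values of $F_0$. In
the interior of $B(0,\frac1{30})$ we have $\bar G=G$, since $G$ is continuous
there. As $J$ is nonexpansive and fixes $0$, it follows that $F_0=G\circ J$ is
$6r$-Lipschitz on $B(0,r)$ for $r<\frac1{30}$. The case $r=\frac1{30}$ follows by
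continuity.
\end{proof}

\begin{theorem}\label{th:lower}
Let $g=0$, $\dim\E=2m+1$ and $\beta,R>0$. For every deterministic method with $N$
queries, each of the following holds for some monotone Lipschitz operator $F$
that vanishes on $B\bigl(x^*,R/(60\sqrt m)\bigr)$, where $x^*\in B(x_0,R)$.
\begin{itemize}
\item[(i)] $L(r)\le\beta\min\{r,R\}$ for all $r>0$, and
$e(\hat x)\ge\beta R^3/(2160m)$.
\item[(ii)] $L(r)\le\beta r$ for all $r\le R/60$, and
$\n{F(\hat x)}\ge\beta R^2/(300\sqrt m)$.
\end{itemize}
\end{theorem}
\begin{proof}
By translation and scaling, let $x_0=0$, $R=2$ and $\beta=15$. Put
$w_0=(1,a\one)$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_m$ and
for $F_0$ from Lemma~\ref{lem:glue}, let
\[
F(x)=UF_0(U^\top x+w_0),\qquad x^*=-Uw_0.
\]
Then $\n{x^*}=\sqrt2$, the operator $F$ is monotone, and on balls around $x^*$ it
inherits the properties of $F_0$ on balls around $0$. Both maps $v$ below have
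the \emph{chain property}: if $z_k=\dots=z_m=a$, then $v_j(z)=0$ for $j>k$.

We choose $U$ while running the method. Let $\xi_1,\dots,\xi_N$ be its queries
and let $\xi_m=\hat x$. On receiving $\xi_k$, choose a unit vector $u_k$
orthogonal to $\xi_1,\dots,\xi_k,u_1,\dots,u_{k-1}$. Define $z^k$ by
$z^k_j=a+\lr{u_j,\xi_k}$ for $j<k$ and $z^k_j=a$ for $j\ge k$, and answer
$\frac14\sum_{j\le k}v_j(z^k)u_j$. At the end choose $u_0$ orthogonal to all $2m$
vectors $\xi_k,u_k$. Then $U^\top\xi_k+w_0=(1,z^k)$. So if all $z^k$ lie in $Z$,
the answers are the true values $F(\xi_k)$.

(i) Let $Z=\R^m$, $\mu_0=0$, $\mu_i=\max\{\mu_{i-1},z_i-b\}$ and
$v_i(z)=\mu_i-\mu_{i-1}$. This is a nonlinear version of the difference operator
used in lower bounds for fixed point problems~\cite{PR}. The chain property is
clear. We have $z_i-b\le\mu_i$, with equality if $v_i>0$. Therefore
$\lr{v,z-b\one}=\lr{v,\mu}=\frac12\mu_m^2+\frac12\n v^2$, and \eqref{g1} holds.
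For the same reason, two points $z,z'$ satisfy
\[
\lr{v-v',z-z'}\ge\lr{v-v',\mu-\mu'}=\tfrac12(\mu_m-\mu_m')^2+\tfrac12\n{v-v'}^2.
\]
So \eqref{g2} holds with $\tau=\frac12$. Thus $F$ is $\frac12$-Lipschitz, and
$L(r)\le15\min\{r,2\}$ for all $r$. Let $w=(1,0,\dots,0,a/2)$ and
$x=U(w-w_0)\in B(0,1)$. The only nonzero coordinate of $F_0(w)$ is the last one.
Since $z^m_m=a$,
\[
e(\hat x)\ge\lr{F(x),\hat x-x}=\lr{F_0(w),(1,z^m)-w}
=\frac14\Bigl(\frac a2-b\Bigr)\frac a2\ge\frac1{18m}.
\]

(ii) Let $i(z)$ be the smallest index of a maximal coordinate of $z$. Let $v(z)$
have the entry $q(z)$ in position $i(z)$ and zeros elsewhere. The chain property
and \eqref{g1} are clear. Take $Z=\{z^1,\dots,z^m\}$, on which $q\ge a-b>0$. For
$z,z'\in Z$ write $i,i',q,q'$ for the corresponding values. Then
\[
\lr{v(z)-v(z'),z-z'}=q(z_i-z_i')+q'(z'_{i'}-z_{i'})\ge(q-q')^2.
\]
If the left side vanishes, then $q=q'$ and both $i$ and $i'$ are maximal for both
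points. Then $i=i'$ and $v(z)=v(z')$. As $Z$ is finite, \eqref{g2} holds with
some $\tau\in(0,\frac12]$. Finally,
$\n{F(\hat x)}=q(z^m)/4\ge1/(5\sqrt m)$.
\end{proof}

Part (i) also shows that the term $\beta R^3$ in \eqref{taylor} is necessary.
Part (ii) with $\beta=L/r$ shows that the residual bound in
Theorem~\ref{th:rate} is optimal for operators known to be $L$-Lipschitz only on
$B(x^*,r)$, where $r\le R/60$. In particular, the rate $1/N$ of anchored methods
is impossible there. We can now state the main result.

\begin{theorem}\label{th:main}
Let $L\colon(0,\infty)\to[0,\infty]$ be any nondecreasing function, let
$\eps>0$, and define $\NN=\NN(\eps)$ by \eqref{N}. Consider all problems that
satisfy A1--A3 and in which $F$ is $L(r)$-Lipschitz on $B(x^*,r)$ for every
$r>0$.
\begin{itemize}
\item[(i)] If $g=0$ and $N\ge C\NN$, then Algorithm~1 gives $e(\bar y)\le\eps$.
\item[(ii)] If $N\ge C\bigl(\NN+\log^+(R\n{F(x^*)}/\eps)\bigr)$, then Algorithm~2
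with $\sigma_0=R^2/\eps$ gives $e(\bar y)\le\eps$.
\item[(iii)] If $N+1\le\NN/7200$, then every deterministic method with $N$
queries has $e(\hat x)>\eps$ on one of these problems, with $g=0$ and
$\dim\E=2N+3$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i) and (ii) choose $r$ at which the expression in \eqref{N} is at most
$2\NN$, and put $\ell=10^{-6}N\eps/R^2$. Note that $\NN\ge1$. For large $C$ we
have $r\ge160R/\sqrt N$ and $\ell\ge30RL(r)/r$. In (ii) we also have
$\Gamma=\max\{10^{-6}N,\,10^6/N,\,R\n{F(x^*)}/\eps\}$, so \eqref{Gamma} holds.
Now apply Theorem~\ref{th:rate}.

For (iii) let $\beta=3600m\eps/R^3$. If $R/(60\sqrt m)\le r\le R$, then
$R^2/r^2\le3600m$, and so $L(r)R^3/(r\eps)\ge\NN-3600m\ge3600m$. This means that
$L(r)\ge\beta r$. For $r>R$ we get $L(r)\ge L(R)\ge\beta R$. On smaller balls the
operator of Theorem~\ref{th:lower}(i) vanishes. Hence it belongs to the class,
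and $e(\hat x)\ge3600\eps/2160>\eps$.
\end{proof}

\begin{remark}
The hard operator has many zeros, but this is inessential. In the notation of
Theorem~\ref{th:lower}(i), choose $a/2<b_1<\dots<b_m<3a/4$. Let $\chi$ be a
mollification, on a small scale, of the convex function
$\max\{\lr{w_0,(s,z)},\,16ma\max_i(z_i-b_i)\}$. The first branch is strictly
larger at $0$ and at $w$. The second is larger by at least $2$ at every
$(1,z^k)$. Add to $F$ the operator
$x\mapsto\delta\,(x+U\nabla\chi(U^\top x+w_0))$ with small $\delta>0$. It is
Lipschitz and strongly monotone, and it vanishes at $x^*$. Its value at $\xi_k$
is determined by $\xi_k$ and $u_1,\dots,u_k$, and it adds $\delta a^2/4$ to the
lower bound for the gap. So if $\inf L>0$, we may apply the construction to
$L/2$. Then (iii) holds, with $14400$ in place of $7200$, for problems with a
unique solution.
\end{remark}

\section{Composite minimization}\label{sec:min}
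Consider the minimization of $\Phi=f+g$, where $f\colon\E\to\R$ is convex and
$F(x)\in\partial f(x)$. In addition to A2 and A3 we assume:
\begin{itemize}
\item[\bf A4] For some $L>0$ and $r\le R$, the function $f$ has an $L$-Lipschitz
gradient on $B(x^*,r)$.
\end{itemize}
The same algorithms now achieve a better bound. For $g=0$ this rate is the known
one~\cite{Nes04,Gri}.

\begin{theorem}
Let $N\ge6400R^2/r^2$. Run Algorithm~1 if $g=0$, or Algorithm~2 under
\eqref{Gamma} with $\ell=L$. Then $\Phi(\bar y)-\Phi(x^*)\le10^6LR^2/N$.
\end{theorem}
\begin{proof}
We check that $L$ is admissible with $T\equiv F(x^*)$. For this purpose we may
translate and subtract an affine function, so that $x^*=0$, $f(0)=0$ and
$F(0)=0$. Then $f\ge0$. For $\n k=t\le r$ we get
$Lt^2\ge f(k)\ge f(x)+\lr{F(x),k-x}\ge\lr{F(x),k}-D(x)$, which gives
\eqref{adm}. Thus $\La\ge N/(10^4L)$. By convexity,
$\Phi(y_n)-\Phi(x^*)\le-\Psi(y_n,x^*)$. The claim follows from \eqref{cert} and
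Jensen's inequality.
\end{proof}

No method can accelerate this rate, even if the ball in A4 nearly reaches the
starting point.

\begin{theorem}
Let $g=0$, $L>0$ and $r=(1-\eta)R$ with $0<\eta<1$. For every deterministic
method that queries $f$ and $\nabla f$ at $N$ points of $\R^{2N+3}$, there is a
convex $C^\infty$ function $f$ that satisfies A3, A4 and
\[
f(\hat x)-f(x^*)\ge\frac{\eta^3LR^2}{5000(N+1)}.
\]
\end{theorem}
\begin{proof}
Let $R=1$, $x_0=0$, $m=N+1$, $a=\eta/(3\sqrt m)$ and $w_0=(1-\eta/3,a\one)$, so
that $\n{w_0}\le1$. Choose $b\in\R^m$ with $a/4\le b_1<\dots<b_m\le a/2$. With
$\Delta$ the unit simplex, set
\[
Q(s,z)=\max_{p\in\Delta}\Bigl\{\lr{p,z-b}+\frac{\nu(s)}2(1-\n p^2)\Bigr\},\qquad
\nu(s)=\frac a4\Bigl(1-\frac\eta2-s\Bigr).
\]
As a maximum of $2$-Lipschitz affine functions, $Q$ is convex and $2$-Lipschitz.
Also $Q(0)\le-a/8$. For $s\ge1-\eta/2$ the maximum is attained at a vertex, so
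$Q(s,z)=\max_i(z_i-b_i)$.

For $s\le1-3\eta/4$ we have $\nu\ge a\eta/16$. There the maximizer $p$ is unique
and $\nabla Q=(-\frac a8(1-\n p^2),p)$. Adding the optimality conditions at two
such points gives $\nu\n{p-p'}\le\n{z-z'}+|\nu-\nu'|$. Hence $\nabla Q$ is
$64/(a\eta)$-Lipschitz on this half-space. Define $H$ by $H(0)=0$ and
$H'(u)=\min\{u_+/a,1\}$. Then $H\circ Q$ is convex, nonnegative and zero near
$0$. Its gradient is $68/(a\eta)$-Lipschitz on the same half-space.

Let $f_0$ be the convolution of $H\circ Q$ with a symmetric mollifier of
sufficiently small support. Then $f_0\ge H\circ Q$, $f_0(0)=0$, and $\nabla f_0$
is $68/(a\eta)$-Lipschitz on $B(0,1-\eta)$. Near each point with $s=1-\eta/3$ and
$z_k=\dots=z_m=a$, the function $f_0$ depends only on $z_1,\dots,z_k$, since the
$b_i$ increase strictly. So the choice of $U$ in Theorem~\ref{th:lower} applies
to $f(x)=\frac{La\eta}{68}f_0(U^\top x+w_0)$, with $x^*=-Uw_0$. At the output
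$z_m=a$, whence $Q\ge a/2$ and $f_0\ge a/8$. Therefore
$f(\hat x)-f(x^*)\ge La^2\eta/544=\eta^3L/(4896m)$.
\end{proof}

\section{Comparison}\label{sec:comp}
The table evaluates \eqref{N}, up to constants, for small $\eps$. The middle
column is the bound $L(R)R^2/\eps$, which is the best that an analysis through a
Lipschitz constant on $B(x^*,R)$ can give.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Lipschitz constant on $B(x^*,r)$ & $L(R)R^2/\eps$ & complexity\\ \hline
$L$ & $LR^2/\eps$ & $LR^2/\eps$\\
$Le^r$, with $R\ge1$ & $Le^RR^2/\eps$ & $LR^3/\eps$\\
$Lr^{p-1}$, with $p\ge2$ & $LR^{p+1}/\eps$ & $(LR^{p+1}/\eps)^{2/p}$\\
$L$ for $r\le r_0<R$, then $\infty$ & $\infty$ & $LR^3/(r_0\eps)$\\ \hline
\end{tabular}
\end{center}
The second row describes the growth in the first test problem of~\cite{M16},
also after a skew linear map is added to the gradient. The last row covers any
nonsmooth penalty for constraints that are inactive at $x^*$. By
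Remark~\ref{rem:barrier} it also covers barriers, such as the analytic center
problem of~\cite{M16}, whose operator is not defined on the whole space.

If $F(x^*)=0$, the condition $\n{F'}\le L_0+L_1\n F$ implies
$L(r)\le L_0e^{L_1r}$. For $L_1R\ge1$ our bound becomes
$(L_1R)^2+L_1R\cdot L_0R^2/\eps$, whereas \cite{RFGS} obtains
$(L_1R)^{6/5}+L_0R^2/\eps$. That bound is better on this smaller class.
Theorem~\ref{th:main} shows that it cannot be derived from the growth of $L(r)$
alone.

\section{Conclusion}
The complexity of a locally Lipschitz monotone variational inequality is given
by \eqref{N}. Extrapolated gradient methods with nonmonotone stepsizes attain it
without knowing any Lipschitz constant. The rate $1/N$ for the dual gap needs
regularity only near one solution. The accelerated rates, $1/N$ for the residual
and $1/N^2$ for minimization, cannot be obtained from such information.

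Some limitations remain. Both methods need the bound $R$, and their constants
are large. Algorithm~2 may evaluate the proximal map many times in one
iteration, and its analysis uses $F$ on a full neighbourhood of $x^*$, including
infeasible points. The lower bounds are proved for deterministic methods. It
would be interesting to attain \eqref{N} with one proximal step per iteration,
as in~\cite{M16}, and without knowing $R$.

\end{document}
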